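# Unstable Learning in a Mis-Specified Duopoly: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the instability theorem of Brousseau and Kirman (1991). Two firms with linear, noiseless demand and no costs set prices by least squares, each ignoring the other. In the continuous time approximation, no self-sustaining equilibrium with positive prices attracts all nearby initial conditions. If past prices are not collinear, arbitrarily small perturbations drive prices a fixed distance away. The proof of this second statement consists of one identity and the inequality between the arithmetic and geometric means. An appendix obtains both conclusions for the discrete process.

## Introduction

A firm which leaves its rival out of its model may never discover the omission, since the data on which it tests the model are produced by its own decisions. Kirman (1983) showed that two such firms, learning by least squares, can be held for ever at a continuum of price pairs. Cooper, Homem-de-Mello and Kleywegt (2015) also study this multiplicity. It is natural to ask whether such equilibria survive a small change in the initial data.

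Brousseau and Kirman (1991, Theorem 4) answered that, in a continuous time approximation, they do not. They distinguish two cases. An "aligned" equilibrium is unstable in the sense that a small perturbation leads to a different equilibrium. For a "dispersed" equilibrium they assert that the system is driven away. Their argument passes to the manifold of normalised covariance matrices, linearises there with the mean prices held fixed, and counts the turns of a vector field round a circle in order to find an outward direction.

The proof given here needs none of these steps. We attach to each firm a number whose logarithmic derivative is minus its forecast error times a simple factor. Near a dispersed equilibrium, and while both prices exceed their past averages, a weighted sum of the two logarithms is bounded below and yet falls at a rate bounded away from zero. The system must therefore leave. The argument follows actual solutions, with the means free to move.

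Proving instability by means of a monotone function is the classical method of Chetaev (1961). The closest recent work is that of Baek, Farias and Wu (2026), who study the same differential equation, with price bounds, starting from uncorrelated histories. They show that deviations of a common sign from mean prices persist and lead above the Nash price. The region we use is thus one that appears in their work, although we rely on none of their results. Wu and Zeevi (2026) study the model with noise and continued experimentation. What we add is identity (8) below and the proof built on it. We have not found either elsewhere.

## The duopoly

Throughout, $i$ is one firm and $j$ the other. Production is costless and true demand is

$$d_i(p)=\alpha-\beta p_i+\gamma p_j,\qquad \alpha,\beta,\gamma>0. \tag{1}$$

The *state* $(m,T)$ consists of the mean and the covariance matrix of past prices,

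$$m=\begin{pmatrix}m_1\\ m_2\end{pmatrix},\qquad T=\begin{pmatrix}U_1&V\\ V&U_2\end{pmatrix},$$

where $T$ is positive semi-definite and $U_1,U_2>0$. Firm $i$ regresses its sales on its own price. Its fitted demand at price $x$ is $q_i-b_i(x-m_i)$, where

$$q_i=d_i(m),\qquad b_i=\beta-\gamma r_i,\qquad r_i=V/U_i.$$

It charges the price $p_i$ which maximises fitted revenue, given by

$$q_i=b_i(2p_i-m_i). \tag{2}$$

As in the original model, we consider states in which the $b_i$ and the $p_i$ are positive.

Write $g=p-m$. Firm $i$ expects to sell $q_i-b_ig_i=b_ip_i$, so its forecast error is

$$\varepsilon_i=d_i(p)-b_ip_i=\gamma(g_j-r_ig_i). \tag{3}$$

Adding the current prices to $n$ earlier observations changes $m$ by $g/(n+1)$ and $T$ by $\left(\frac{n}{n+1}gg^\top-T\right)/(n+1)$. On the time scale $t=\log n$ this suggests the continuous approximation

$$\dot m=g,\qquad \dot T=gg^\top-T, \tag{4}$$

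which is system (33) of Brousseau and Kirman. Along its solutions $\dot r_i=g_i(g_j-r_ig_i)/U_i$, and so

$$\dot q_i=\varepsilon_i-b_ig_i,\qquad \dot b_i=-g_i\varepsilon_i/U_i. \tag{5}$$

## Equilibria that sustain themselves

A state is *self-sustaining* if, starting from it, the fitted demand curves never change. By (5), the intercept $q_i+b_im_i$ has derivative $\varepsilon_i+m_i\dot b_i$, so both errors must vanish. Conversely, if they vanish, the solution of (4) is

$$m(t)=p-e^{-t}g,\qquad T(t)=e^{-t}\left(T+(1-e^{-t})gg^\top\right),$$

and the fitted curves and the prices are constant along it.

The conditions $\varepsilon_1=\varepsilon_2=0$ read $U_ig_j=Vg_i$ for $i=1,2$. They hold in exactly two cases:

- *dispersed* equilibria, where $\det T>0$ and $g=0$;
- *aligned* equilibria, where $\det T=0$ and $g$ is in the range of $T$, so that past and current prices lie on one line.

In both cases (3) gives

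$$(\beta+b_i)p_i-\gamma p_j=\alpha,\qquad i=1,2. \tag{6}$$

Could learning lead to limits other than those allowed by Kirman (1983)? That it cannot is what Theorem 3 of Brousseau and Kirman says about limiting values. We record it because the proof is immediate.

**Theorem 1.** *If prices converge to a positive pair $p^*$, in discrete or in continuous time, then $b_i$ converges to $b_i^*=d_i(p^*)/p_i^*$, and Kirman's condition $0\le(\beta-b_1^*)(\beta-b_2^*)\le\gamma^2$ holds.*

**Proof of Theorem 1.** The means also tend to $p^*$, so (2) gives the limit of $b_i$. At every date $(\beta-b_1)(\beta-b_2)=\gamma^2V^2/(U_1U_2)$, which lies in $[0,\gamma^2]$. ∎

## Behaviour near an equilibrium

What happens if the initial conditions of an equilibrium are changed slightly? The answer is the following.

**Theorem 2.** *Let $(m^*,T^*)$ be a self-sustaining state of (4), with prices $p^*$.*

*(i) Arbitrarily close to it there are states from which prices do not converge to $p^*$.*

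*(ii) If it is dispersed, it is unstable in the sense of Lyapunov. More precisely, there is a closed disc $B$ centred at $p^*$ such that every solution with $m(0)\in B$ and $g_1(0),g_2(0)>0$ has $p(t)\notin B$ for some $t\ge0$. Such initial states exist arbitrarily close to $(m^*,T^*)$.*

Part (i) is the sense in which Brousseau and Kirman pose the question of stability and settle the aligned case. Part (ii) is their stronger assertion for the dispersed case.

Before the proof we introduce the one new quantity. Wherever $g_i\ne0$, let

$$\psi_i=q_i+\frac{b_iU_i}{g_i}. \tag{7}$$

**Lemma.** *Along any solution of (4), wherever $g_i\neq0$,*

$$\dot\psi_i=-\frac{\varepsilon_i}{2b_ig_i}\,\psi_i=-\frac{\gamma}{2b_i}\left(\frac{g_j}{g_i}-r_i\right)\psi_i. \tag{8}$$

**Proof.** Drop the index and put $C=bU$. By (4) and (5), $\dot C=-g\dot q-C$ and $\dot g=\dot p-g$. Hence

$$\dot\psi=\dot q+\frac{-g\dot q-C}{g}-\frac{C(\dot p-g)}{g^2}=-\frac{C\dot p}{g^2}.$$

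Differentiating (2) and using (5) gives $2b\dot p=\varepsilon(1+gq/C)=\varepsilon g\psi/C$. Substitute this for $\dot p$. ∎

### Proof of Theorem 2

Stars denote values at the given equilibrium.

**Part (ii).** Here $m^*=p^*$. By (2), $b_i=q_i/(2p_i-m_i)$ and $r_i=(\beta-b_i)/\gamma$ are continuous functions of $(m,p)$ near $(p^*,p^*)$. Put $w_i=b_i^*U_i^*$ and

$$F=2\sqrt{\frac{w_1w_2}{b_1b_2}}-\frac{w_1r_1}{b_1}-\frac{w_2r_2}{b_2}.$$

At the equilibrium $F=2\left(\sqrt{U_1^*U_2^*}-V^*\right)>0$. We can therefore choose $B$ and $c>0$ so that $p_i$, $q_i$, $b_i$ and $F$ are at least $c$ whenever $m,p\in B$.

Suppose that a solution starts as in the statement and that $p(t)$ never leaves $B$. Since $\dot m=p-m$, neither does $m(t)$. The solution then exists for all $t\ge 0$, because $T$ is bounded, $U_i(t)\ge e^{-t}U_i(0)$ and $b_i,p_i\ge c$.

Let $\tau\le\infty$ be the first time at which $g_1$ or $g_2$ vanishes. Before $\tau$ we have $\psi_i>q_i\ge c$, so

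$$L=w_1\log\psi_1+w_2\log\psi_2$$

is bounded below. By (8) and the inequality between the arithmetic and geometric means,

$$\dot L=-\frac\gamma2\left[\frac{w_1}{b_1}\left(\frac{g_2}{g_1}-r_1\right)+\frac{w_2}{b_2}\left(\frac{g_1}{g_2}-r_2\right)\right]\le-\frac{\gamma F}{2}\le-\frac{\gamma c}{2}. \tag{9}$$

Thus $\tau$ is finite. But then, as $t\uparrow\tau$, one of the $\psi_i$ tends to $+\infty$ by (7), and so does $L$. This contradicts (9).

To obtain suitable initial states, multiply all past prices by $1-\eta$, with $\eta>0$ small. The $b_i$ are unchanged and $m=(1-\eta)p^*$. By (2) and (6),

$$2b_ig_i=q_i-b_im_i=\alpha-(1-\eta)\alpha=\eta\alpha>0.$$

**Part (i).** We construct a neighbouring equilibrium with different prices. For small $\eta\ne0$ put

$$A=\begin{pmatrix}1&0\\ \eta&1\end{pmatrix},\qquad T=AT^*A^\top,\qquad g=Ag^*.$$

Then $r_1=r_1^*+\eta$. It is still true that either $g=0$, or $T$ is singular with $g$ in its range. So $g_j=r_ig_i$ for both firms.

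Let $p$ solve (6) with the new $b_i$. This linear system is non-singular for small $\eta$, since $(\beta+b_i^*)p_i^*>\gamma p_j^*$ for both $i$ implies $(\beta+b_1^*)(\beta+b_2^*)>\gamma^2$. Set $m=p-g$. Then

$$q_i=d_i(p)+\beta g_i-\gamma g_j=b_ip_i+b_ig_i,$$

which is (2). Thus $(m,T)$ is a self-sustaining state with prices $p$, and it tends to $(m^*,T^*)$ as $\eta\to0$. Finally $p\ne p^*$, because (6) determines $b_1$ from the prices and $b_1\ne b_1^*$. ∎

The continuous approximation makes the argument short, but the conclusions do not depend on it. The following is proved in the appendix.

**Theorem 3.** *Let a finite list of initial price pairs give a self-sustaining state with prices $p^*$, and let the firms use ordinary least squares in discrete time. There are arbitrarily close lists from which prices remain at a pair other than $p^*$. If the state is dispersed, there is also a disc $B$ centred at $p^*$ such that some lists arbitrarily close to the given one lead to prices outside $B$.*

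## An Example

Instability does not mean that an equilibrium can never be approached. Take the parameters simulated by Brousseau and Kirman, $\alpha=1$, $\beta=3$, $\gamma=2$, for which the Nash price is $1/4$. Let $\sigma=\sigma_0e^{-t}$ with $0<\sigma_0<1/8$, and put

$$m_1=m_2=\tfrac14+\sigma,\qquad U_1=U_2=\tfrac{\sigma}{4}-\sigma^2,\qquad V=-\sigma^2.$$

Then $q_i=\frac34-\sigma$ and $b_i=(\frac34-\sigma)/(\frac14-\sigma)$. Hence $p_i=\frac14$ and $g_i=-\sigma$, and substitution shows that (4) holds. This is a solution on which $\psi_1=\psi_2=0$.

The forecast errors never vanish and the estimates never stop moving. Nevertheless the means and the normalised matrix $T/\operatorname{trace}T$ converge to those of a dispersed equilibrium at the Nash price. The informal remark which accompanies the original theorem, that dispersed equilibria cannot be reached in continuous time, therefore needs qualification. Theorem 2 shows that they cannot be approached with both prices above their means.

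## Conclusions

The instability of the dispersed equilibria has a simple source. When past prices are imperfectly correlated and both firms charge more than their past averages, a weighted sum of the relative forecast errors $\varepsilon_i/g_i$ is positive, whatever the ratio of the two deviations. Identity (8) turns this into a steady fall in a quantity which cannot fall for ever while prices stay near the equilibrium.

For aligned equilibria we claim, as do Brousseau and Kirman, only that they fail to attract all nearby states. We make no claim that learning fails to converge from typical initial conditions, which is a separate question from instability.

## BIBLIOGRAPHY

Baek J., V.F. Farias and F. Wu (2026), "Misspecified estimate-then-optimize leads to supra-competitive prices", arXiv:2605.16064.

Brousseau V. and A. Kirman (1991), "The dynamics of learning in mis-specified models", EUI Working Paper ECO No. 91/40, European University Institute, Florence.

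Chetaev N.G. (1961), *The Stability of Motion*, New York, Pergamon Press.

Cooper W.L., T. Homem-de-Mello and A.J. Kleywegt (2015), "Learning and pricing with models that do not explicitly incorporate competition", *Operations Research*, 63, pp. 86-103.

Kirman A.P. (1983), "On mistaken beliefs and resultant equilibria", in *Individual Forecasting and Aggregate Outcomes*, R. Frydman and E. Phelps (eds.), pp. 147-66, Cambridge University Press.

Wu Y. and A. Zeevi (2026), "Oblivious learning and collusive pricing", arXiv:2606.05363.

## Appendix

### Proof of Theorem 3

Nothing in this appendix is needed for Theorem 2.

For the first assertion, apply the map $x\mapsto p+A(x-p^*)$ to each initial pair, with $p$ and $A$ as in the proof of Theorem 2(i). This produces the state constructed there. An observation lying on a fitted line does not move that line, so prices remain at $p\neq p^*$.

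Now let the state be dispersed, and let the list have $n_0$ entries.

**The identity in discrete time.** Consider one firm, with past prices $x_k$ and sales $y_k$ for $k\le n$. Put

$$S=nU,\qquad G=\sum_k(p-x_k)=ng,\qquad N=\sum_k(p-x_k)y_k=bS+qG,$$

so that $\psi=N/G$. Primes denote values after the observation at $x_{n+1}=p$ has been added. Since least squares is linear in the sales, this observation raises the fitted line at $x$ by

$$\varepsilon\left(\frac1{n+1}+\frac{(p-m')(x-m')}{S'}\right). \tag{A1}$$

At $x=2p$ the old line vanishes and the new one equals $2b'(p'-p)$. Therefore

$$2b'(p'-p)=\frac{\varepsilon}{(n+1)S'}\sum_{k\le n+1}(p-x_k)(2p-x_k)=\frac{\varepsilon N}{(n+1)S'b}.$$

The last equality holds because the term $k=n+1$ is zero, $b(2p-x_k)$ is the old fitted value of $y_k$, and the old residuals are orthogonal to $p-x_k$. With $D=(n+1)(p'-p)$ we thus have

$$D=\frac{\varepsilon N}{2bb'S'},\qquad G'=G+D,\qquad N'=N+q'D. \tag{A2}$$

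Since $N-q'G=N'-q'G'=b'S'$, it follows that $G'N-GN'=\varepsilon N/(2b)$. When $G$ and $N'$ are non-zero this gives, with the indices restored,

$$\frac{G_i'N_i}{G_iN_i'}=1+\frac{u_i}{n},\qquad u_i=\frac{\gamma\theta_i}{2b_i}\left(\frac{g_j}{g_i}-r_i\right),\qquad \theta_i=\frac{N_i}{N_i'}. \tag{A3}$$

The left-hand side is $\psi_i/\psi_i'$ whenever $G_i'\ne0$.

**Escape.** The $S_i$ never decrease, so they have a positive lower bound, uniformly in $n$ and over all lists near the given one. If $m$ and $p$ lie in a small disc $B$ centred at $p^*$, the errors $\varepsilon_i$ are small. By (A1) and (A2), $b_i'$ is then close to $b_i^*$, so the next prices are defined, and $\theta_i$ is close to $1$, uniformly in $n$.

The inequality used in (9), with $w_i\theta_i$ in place of $w_i$, now gives a disc $B$ and constants $c,R>0$ such that

$$q_i\ge c,\qquad u_i\ge-R,\qquad w_1u_1+w_2u_2\ge c$$

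whenever $m,p\in B$ and $g_1,g_2>0$. In that case $N_i$ and $N_i'$ are positive, and for $n>R$ equation (A3) shows that $g_1',g_2'>0$ also.

Lower the $u_i$, keeping them at least $-R$, until $w_1u_1+w_2u_2=c$. They then lie in a fixed bounded set. Since the logarithm is increasing, Taylor's formula gives, for the original $u_i$,

$$L-L'=\sum_iw_i\log\left(1+\frac{u_i}{n}\right)\ge\frac cn-O(n^{-2})\ge\frac{c}{2n}$$

for all $n\ge n_1$, where $n_1>\max(n_0,R)$ is fixed.

Suppose that $m\in B$ and $g_1,g_2>0$ at date $n_1$. If prices stayed in $B$ from then on, so would the means, and $L$ would tend to $-\infty$ because the harmonic series diverges. This is impossible, since $\psi_i>c$. Prices therefore leave $B$.

**The first periods.** It remains to produce this situation at date $n_1$. Define the matrix $M$ by

$$(Mv)_i=\frac{\gamma}{2b_i^*}(v_j-r_i^*v_i).$$

Its off-diagonal entries are positive, and its determinant is negative because $r_1^*r_2^*<1$. Its larger eigenvalue $\mu$ is therefore positive and has an eigenvector $v$ with positive entries.

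Translating the initial list by a vector $z$ leaves $T$ unchanged and gives $2b_i^*g_i=\gamma z_j-(\beta+b_i^*)z_i$. This is the non-singular system met in the proof of Theorem 2(i), so we can arrange that $G=\eta v$ at date $n_0$, with $z=O(\eta)$.

In each of the finitely many periods before $n_1$, all quantities are within $O(\eta)$ of their equilibrium values, and (A2) gives $G'=(I+M/n)G+O(\eta^2)$. At date $n_1$, then,

$$m=p^*+O(\eta),\qquad G=\eta\prod_{n=n_0}^{n_1-1}\left(1+\frac\mu n\right)v+O(\eta^2).$$

For all small $\eta>0$ we have $m\in B$ and $g_1,g_2>0$, as required. ∎
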